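# UNBOUNDED NULL DEPTH: A log\* LAW FOR MDL STRUCTURAL ENTROPY ON SPARSE RANDOM GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The two-part objective $L=\mathrm{vol}\cdot H^T+U+C$ was recently proposed to give structural entropy (SE) a well-defined depth. Its boundary theorem says that on $G(n,d/n)$, for large fixed $d$, the optimum has at least one spurious level and saves $\Omega(n\sqrt d)$ bits over the flat tree. We determine the size of both effects. On Erdős–Rényi graphs of fixed average degree, on sparse block models, and on degree-matched nulls with bounded second degree moment, the optimal saving is with high probability
$$2r\log_2 n-2\beta\log^* n+O(n),$$
where $r$ is the number of edges of a spanning forest and $\beta$ is the number of other edges. The second term reflects the depth. On random $d$-regular graphs with fixed $d\ge3$, and on the giant component of $G(n,d/n)$ with fixed $d>1$, with high probability every $L$-optimal tree has modal depth $\log^*n+O(1)$. The number of spurious levels is therefore unbounded. For $G(n,d/n)$ with $d\to\infty$, the saving is $(1+o(1))\,n[\kappa d+(2\log_2n-d)_+]$, with an explicit $\kappa\approx0.0465$. These formulas give the sharp charge at which a topology cost makes such graphs flat.

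## 1 INTRODUCTION

How much hierarchy does a description length find in a graph that has none? Structural entropy (Li and Pan, 2016) cannot reject a level, because refining a tree never raises it. Anonymous (2027) add a cost $U$ for climbing the tree and a cost $C$ for its topology. They derive an exact rule for when a node should be collapsed, which excludes refinements of zero gain. They also prove a boundary theorem: for large fixed $d$, a minimum bisection of $G(n,d/n)$ beats the flat tree by $\Omega(n\sqrt d)$ bits. They read this as an extra level caused by cut fluctuations, and leave the degree-matched case to experiment.

Neither result says what the optimum is. We compute its value and its depth, and find a different mechanism. A hierarchy can make almost every edge of a spanning forest cheap, and it needs about $\log^*n$ levels to do so. In a sparse random graph it can do almost nothing for the other edges. Our contributions, all holding with high probability:

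1. **The optimal code length up to $O(n)$ bits** (Theorem 1). The saving has order $n\log n$, and we find its first two terms. The result covers every fixed $d>0$, sparse block models, and degree-matched nulls with $\sum d_u^2=O(n)$.
2. **The optimal depth** (Theorem 2). In these models, every tree within $O(n)$ bits of the optimum puts most vertices of a giant component at depth at least $\log^*n-O(1)$. Under a weak expansion condition, exact optima satisfy the matching upper bound.
3. **A sharp boundary** (Theorem 3, Corollary 1). We find the leading term of the saving on $G(n,d/n)$ for every $d\to\infty$, and the threshold for a topology cost to make a null graph flat.
4. **Algorithms** (Section 5). In the sparse models, a polynomial-time construction is within $O(n)$ bits of optimal. On connected graphs of bounded degree, every local optimum for collapses and pair insertions has height at least $\log^*n-O(1)$.

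## 2 PRELIMINARIES

Graphs are simple, with vertices in $[n]$ and $m$ edges. Isolated vertices are discarded. Write $d_u$ for degrees and $\mathrm{vol}=2m$. A vertex set $X$ has volume $\mathrm{vol}(X)=\sum_{u\in X}d_u$, contains $m(X)$ edges, and is left by $g(X)$ edges. A spanning forest has $r$ edges, and $\beta=m-r$.

Logarithms are binary. Put $\tau_0=1$, $\tau_{i+1}=2^{\tau_i}$ and $\log^*x=\min\{k:\tau_k\ge x\}$. "W.h.p." means with probability tending to 1.

An *encoding tree* $T$ has the vertices as leaves, and each internal node has at least two children. We identify a node $a$ with its set of leaves and write $s_a,V_a,m_a,g_a$ for its size, volume, edge count and cut. Its parent is $p(a)$. A *module* is an internal node other than the root, and the flat tree $T_{\rm flat}$ has none. For an edge $f$, let $V_f$ be the volume of the lowest common ancestor (lca) of its ends. Let $E_{\rm int}(a)$ count the edges with lca $a$. The *climb* $h(u,v)=\mathrm{depth}(u)-\mathrm{depth}(\mathrm{lca}(u,v))$ is the number of nodes that contain $u$ but not $v$.

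The objective of Anonymous (2027) is $L=D+C$, where $D=\mathrm{vol}\cdot H^T+U$ and
$$\mathrm{vol}\cdot H^T=\sum_{a\ne\rm root}g_a\log\frac{V_{p(a)}}{V_a},\qquad U=\sum_{u\to v}h(u,v),\qquad C=\sum_{a\neq\rm root}\ell_\gamma(s_a).$$
Here $u\to v$ runs over both directions of every edge, and $\ell_\gamma(x)=2\lfloor\log x\rfloor+1$. By their Theorem 2, collapsing a module $a$ into its parent changes $L$ by
$$2E_{\rm int}(a)\log\frac{V_{p(a)}}{V_a}-g_a-\ell_\gamma(s_a).\tag{1}$$
Define the *gain* $\Gamma(T)=D(T_{\rm flat})-D(T)$. Then $L(T_{\rm flat})-L(T)=\Gamma(T)-\sum_{\text{modules}}\ell_\gamma(s_a)$.

**Lemma 1 (Two forms of the gain).** *For every $T$,*
$$\Gamma(T)=2\sum_f\log\frac{\mathrm{vol}}{V_f}-U(T)+\mathrm{vol}=\sum_{\text{modules }a}\Gamma_a,\qquad \Gamma_a:=2m_a\log\frac{V_{p(a)}}{V_a}-g_a.\tag{2}$$

*Proof.* Telescoping along the two paths from each edge to its lca gives the known identity (Pan et al., 2021)
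$$\mathrm{vol}\cdot H^T=2\sum_f\log V_f-\sum_ud_u\log d_u.\tag{3}$$
Together with $U(T_{\rm flat})=\mathrm{vol}$, this gives the first form. For the second, telescope $\log(\mathrm{vol}/V_f)$ over the modules containing $f$, and use $U=\mathrm{vol}+\sum_{\text{modules}}g_a$. □

## 3 THE NULL MODELS

**Definition 1 (Sparse ensemble).** A sequence of random graphs is a *sparse ensemble* if there are a constant $K\ge1$ and deterministic weights $\theta_u\ge0$ with $\sum_u\theta_u\le Kn$ such that:

- (S1) $\Pr[P\subseteq G]\le K\prod_{uv\in P}(\theta_u\theta_v/n)$ for every set $P$ of vertex pairs;
- (S2) w.h.p. $\mathrm{vol}\ge n/K$, $\sum_ud_u^2\le Kn$, and $\theta_u\le Kd_u$ whenever $d_u\ge1$.

**Definition 2 (Weak expander).** A connected graph is a *weak expander*, with constant $K$, if every nonempty $X$ with $\mathrm{vol}(X)\le\mathrm{vol}/2$ satisfies
$$\mathrm{vol}(X)\le K\big(g(X)+j\log(4n/j)\big),\tag{4}$$
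where $j$ is the number of components of $G[X]$.

**Lemma 2 (Examples).** *The following are sparse ensembles:*

*(a) graphs with independent edges of probability uniformly $O(1/n)$ and $\Omega(n)$ expected edges, including $G(n,d/n)$ for fixed $d>0$ and hierarchical block models with such probabilities;*

*(b) uniform simple graphs with prescribed degrees $d_u\ge1$ and $\sum d_u^2=O(n)$;*

*(c) the giant component of $G(n,d/n)$ for fixed $d>1$, taken as the input graph.*

*Model (c) is w.h.p. a weak expander. So is (b) when the degrees are bounded and at least 3.*

Proof in Appendix A.

## 4 THEORY

**Theorem 1 (The optimal code length).** *In a sparse ensemble, w.h.p. both $\max_T\Gamma(T)$ and $L(T_{\rm flat})-\min_TL(T)$ equal*
$$2r\log n-2\beta\log^*n+O(n).\tag{5}$$
*Moreover, w.h.p. $\min_TH^T(G)=(\beta/m)\log n+O(1)$.*

Proof in Appendix A.

On a random $d$-regular graph with fixed $d\ge3$, the saving is $2n\log n-(d-2)n\log^*n+O(n)$, and the minimum SE is $(1-2/d)\log n+O(1)$.

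**Theorem 2 (The log\* law).** *Fix $c>0$. In a sparse ensemble, w.h.p. every tree $T$ with $\Gamma(T)\ge\max\Gamma-cn$, and every $L$-optimal tree, has the following properties.*

*(i) For every integer $j\ge0$, all but $O(n/\tau_j)$ of the vertices in components of volume greater than $\sqrt{\mathrm{vol}}$ have depth at least $\log^*n-j-6$.*

*(ii) There is a spanning forest $F$ with*
$$\sum_{u\to v,\ uv\in F}h(u,v)+\sum_{u\to v,\ uv\notin F}|h(u,v)-\log^*n|=O(n).$$

*(iii) Suppose also that $G$ is a weak expander and $T$ is $L$-optimal. Then, for every $k\ge2$, only $O(n\log k/k)$ vertices have $|\mathrm{depth}(u)-\log^*n|>k$. The modal depth is $\log^*n+O(1)$.*

*The implied constants depend only on $K$ and $c$.*

Proof in Appendix A.

Part (i) applies to sparse block models with a giant component and a fixed number of planted levels, so there the optimum overshoots the planted depth by an unbounded amount. Parts (i) and (ii) also hold for minimizers of $D+C'$, for any topology cost $C'$ whose values on different trees differ by $O(n)$.

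### 4.1 THE BOUNDARY AT EVERY DENSITY

Let
$$\varphi(x)=x^2\log(1/x)-x(1-x),\qquad \kappa=\max_{0<x\le1}\varphi(x)\approx0.0465.$$
The maximum is attained at a point $x_*\approx0.776$.

**Theorem 3 (Growing degree).** *Let $G\sim G(n,d/n)$ with $d=d(n)\to\infty$ and $d\le n$. W.h.p. both $\max_T\Gamma(T)$ and $L(T_{\rm flat})-\min_TL(T)$ equal*
$$(1+o(1))\,n\big[\kappa d+(2\log n-d)_+\big].\tag{6}$$

Proof in Appendix A.

The contribution of spanning forests disappears at $d=2\log n$. The term $\kappa nd$ is earned by one module holding an arbitrary fraction $x_*$ of the vertices. It needs no fluctuations and is present on the complete graph.

**Corollary 1 (Sharp threshold for topology costs).** *Let $\Lambda=2r\log n$ in a sparse ensemble, and $\Lambda=n[\kappa d+(2\log n-d)_+]$ in the setting of Theorem 3. Fix $\varepsilon>0$. W.h.p. the following hold for every cost $C'$ with $C'(T_{\rm flat})=0$.*

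*(i) If $C'\le(1-\varepsilon)\Lambda$ on all trees with at most two module levels, the flat tree does not minimize $D+C'$.*

*(ii) If $C'\ge(1+\varepsilon)\Lambda$ on all non-flat trees, the flat tree is the unique minimizer.*

Proof in Appendix A.

For example, a random cubic graph is not made flat even by charging every non-flat tree $\log n!$ bits and the flat tree nothing.

## 5 ALGORITHM

Suppose $\sum d_u^2\le Kn$. Fix any spanning forest $F_0$ and root its trees. Given $\sigma\ge1$, repeatedly mark a lowest vertex whose remaining subtree has volume above $\sigma$, and remove that subtree. At most $\mathrm{vol}/\sigma\le Kn/\sigma$ vertices are marked. Let $R(\sigma)$ be the set of edges of $F_0$ at marked vertices. By Cauchy–Schwarz,
$$|R(\sigma)|\le Kn/\sqrt\sigma.\tag{7}$$
Each component of $F_0-R(\sigma)$ is a single vertex or has volume at most $\sigma$.

For $1\le i\le k=\log^*n$, put $Y_i=\bigcup_{j=i}^kR(\tau_j^4)$. The components of the forests $F_0-Y_i$ form nested partitions. Their distinct parts, with the root and the leaves, form the *tower tree*.

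**Proposition 1 (The tower tree).** *On every graph with $\mathrm{vol}\ge n/K$ and $\sum d_u^2\le Kn$, the tower tree satisfies $\sum_{f\in F_0}\log V_f=O(n)$ and*
$$L(T_{\rm flat})-L(T)\ge2r\log n-2\beta\log^*n-O(n).$$

The optimizer of Anonymous (2027) uses collapses and *pair insertions*, which group two siblings under a new node. Its local optima also have unbounded height.

**Proposition 2 (Local optima).** *Let $G$ be any connected graph with maximum degree $\Delta\ge1$. If no collapse or pair insertion lowers $L(T)$, then $T$ has height at least $\log^*(6\,\mathrm{vol})-\log^*(6\Delta)$.*

Proofs in Appendix A.

## 6 RELATED WORK

The objective, the collapse rule (1) and the question of null depth come from Anonymous (2027), whose boundary theorem rests on the bisection asymptotics of Dembo et al. (2017).

Li and Pan (2016) show that expanders have SE of order $\log n$. Li and Pan (2018) show that one level of modules saves a fraction $2/d-o(1)$ of the flat SE on connected graphs of bounded degree $d$. For regular graphs, this anticipates the lower bound in the leading term of (5). The matching upper bound over all trees, the second term and the depth law are what we add.

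Cutting a forest into small connected pieces is also a standard way to bound modularity from below (McDiarmid and Skerman, 2018; Lichev and Mitsche, 2022). Tower-sized scales are familiar from data structures on trees (Alon and Schieber, 1987). Lemma 3 is a weighted first-moment argument in the spirit of the no-hypercompression inequality (Grünwald, 2007). Definition 2 is modelled on the expansion of connected sets in the giant component (Fountoulakis and Reed, 2008; Benjamini et al., 2014).

## 7 LIMITATIONS

(1) The results are asymptotic. Since $\log^*n$ grows very slowly and our constants are not optimized, they do not predict the depth at $n=160$. We report no experiments. (2) The upper bound on leaf depth needs a connected weak expander. For $G(n,d/n)$ with its small components retained, we prove parts (i) and (ii) of Theorem 2 only. (3) For growing $d$ we determine the saving but not the depth. (4) Corollary 1(i) assumes a cost bound on trees with many blocks. The earlier boundary theorem assumes a smaller bound on two-block trees alone, and that variant is not a special case of ours. (5) We use the unary climbing code throughout, and we do not analyse the resampling test of Anonymous (2027).

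## 8 CONCLUSION

On sparse random graphs, the two-part SE objective compresses a spanning forest and little else. This fixes its optimum up to $O(n)$ bits and, under weak expansion, its modal depth at $\log^*n+O(1)$. On dense random graphs a single oversized module saves about $\kappa\,\mathrm{vol}$ bits. In both regimes the leading gain comes from the code itself, and would be there without cut fluctuations.

## A PROOFS

Write $\Psi=2r\log n-2\beta\log^*n$. For sparse ensembles we take $n$ large and work on the event (S2). Then $\mathrm{vol}=\Theta(n)$. By Cauchy–Schwarz there are $\Omega(n)$ non-isolated vertices, so $r=\Theta(n)$.

### A.1 The two algorithms

**Proof of Proposition 1.** Put $Y_0=F_0$. By (7), $|Y_i|\le2Kn/\tau_i^2$ for all $i$. Also $Y_k=\emptyset$, because $\tau_k^4\ge\mathrm{vol}$.

An edge $f\in Y_{i-1}\setminus Y_i$ has $\log V_f\le4\tau_{i-1}$, and each of its two climbs is at most $i\le\tau_{i-1}$. Since $\sum_i|Y_{i-1}|\tau_{i-1}=O(n)$, both $\sum_{f\in F_0}\log V_f$ and the total climb of the edges of $F_0$ are $O(n)$. Every other climb is at most $k+1$. Thus $U\le2\beta\log^*n+O(n)$, and (2) gives $\Gamma\ge\Psi-O(n)$.

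Each module $a$ is connected in $F_0$, so it is the lca of some $f\in F_0$, and $\ell_\gamma(s_a)\le2\log V_f+1$. Distinct modules use distinct edges. Hence $\sum_{\text{modules}}\ell_\gamma(s_a)=O(n)$. □

**Proof of Proposition 2.** Let $a$ be an internal node and $W$ the largest volume of a child. Some edge joins two children $b,b'$ of $a$: at the root by connectivity, and elsewhere by (1).

If $a$ has two children, then $V_a\le2W$. Otherwise, grouping $b$ and $b'$ does not lower $L$, so (1) gives
$$2\log\frac{V_a}{2W}\le g_b+g_{b'}-2+\ell_\gamma(s_b+s_{b'})\le2W+2\log(2W).$$
In both cases $V_a\le4W^22^W\le2^{3W}$. Therefore $6V_a\le2^{6W}$ and $\log^*(6V_a)\le\log^*(6W)+1$. Now follow largest children from the root to a leaf. □

### A.2 An upper bound for every tree

Given $T$, let $F$ be a minimum spanning forest of $G$ for the weights $V_f$. Put
$$A=\sum_{f\in F}\log V_f,\qquad B=\sum_{f\notin F}\log\frac{\mathrm{vol}}{V_f},$$
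and let $M$ be the left side of Theorem 2(ii) for this $F$. All three are nonnegative. By (2),
$$\Gamma=2r\log\mathrm{vol}-2A+2B-U+\mathrm{vol}.\tag{8}$$

**Lemma 3 (Edges outside the forest gain little).** *In a sparse ensemble, w.h.p. $B\le A/10+O(n)$ for all trees $T$ simultaneously.*

*Proof.* Let $I=\lceil\log(Kn)\rceil$. A *certificate* consists of a forest $F'$ on $[n]$, a set $P$ of further pairs, and labels $i(f)\in\{1,\dots,I\}$ on $F'\cup P$, subject to one condition. For each $f\in P$, the edges of $F'$ with label at most $i(f)$ must have a component that contains both ends of $f$ and has total $\theta$-weight at most $K2^{i(f)}$. The certificate has value
$$\prod_{f\in F'}2^{-i(f)/20}\prod_{f\in P}2^{(I-i(f))/2}.$$
Let $Z$ be the total value of the certificates with $F'\cup P\subseteq G$. We bound $\mathbb EZ$ using (S1).

Fix the labelled forest. Over the pairs $uv$ that may receive label $i$, the sum of $\theta_u\theta_v/n$ is at most $K2^i\cdot Kn/(2n)$. The sum over labelled sets $P$ therefore contributes a factor of at most
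$$\exp\Big(\sum_{i\le I}2^{(I-i)/2}K^22^{i-1}\Big)\le\exp(2K^22^I)\le\exp(4K^3n).$$
A labelled forest is specified by giving each vertex either no parent, or a parent and a label. With $c_0=\sum_{i\ge1}2^{-i/20}$, the sum over labelled forests contributes at most $\prod_u(1+c_0K\theta_u)\le\exp(c_0K^2n)$. So $\mathbb EZ\le2^{O(n)}$, and Markov's inequality gives $Z\le2^{O(n)}$ w.h.p.

Now take any $T$. Set $F'=F$, let $P$ be the other edges of $G$, and put $i(f)=\lceil\log V_f\rceil$. By minimality of $F$, the ends of each $f\in P$ are joined by forest edges of label at most $i(f)$. The maximal nodes of volume at most $2^{i(f)}$ are disjoint, and each edge of label at most $i(f)$ lies inside one of them. The component in question thus has volume at most $2^{i(f)}$, and $\theta$-weight at most $K2^{i(f)}$.

So $T$ yields a certificate. The logarithm of its value is at least $(B-\beta)/2-(A+r)/20$ and at most $\log Z\le O(n)$. □

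Put $\rho_0=8$ and $\rho_{j+1}=2^{\rho_j^2}$. Let $J$ be the largest index with $\rho_J\le\sqrt{\mathrm{vol}}$. Induction gives $\tau_j\le\rho_j$ and $4\rho_j^2\le\tau_{j+4}$, so
$$\log^*n-6\le J\le\log^*n.$$
For $0\le j<J$, a vertex *misses window $j$* if no node containing it, its leaf included, has volume in $(\rho_j,\rho_{j+1}]$. A vertex is *exposed* if every node that contains it and has volume at most $\sqrt{\mathrm{vol}}$ has a nonzero cut.

**Lemma 4 (Skipping a scale is expensive).** *For every $T$ and $j<J$, the exposed vertices that miss window $j$ have total volume at most $2A/\rho_j+Kn/\rho_{j+1}$.*

*Proof.* Vertices of degree above $\rho_{j+1}$ have total volume at most $Kn/\rho_{j+1}$. For any other vertex in question, take the highest node $b$ containing it with $V_b\le\rho_{j+1}$. Then $V_b\le\rho_j$ and $g_b>0$.

Some $f\in F$ therefore leaves $b$. Its lca is strictly above $b$, so $\log V_f>\rho_j^2$. There are at most $A/\rho_j^2$ such edges. Distinct nodes $b$ are disjoint, so each edge leaves at most two of them. Their total volume is at most $2A/\rho_j$. □

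**Lemma 5 (Stability).** *In a sparse ensemble, w.h.p. every $T$ satisfies*
$$\Gamma(T)\le\Psi-A/2-B-M+O(n).$$

*Proof.* Let $Q=\sum(\log^*n-h(u,v))_+$, summed over directed edges outside $F$. Then $U=2\beta\log^*n+M-2Q$. Replacing $\log^*n$ by $J$ changes $Q$ by $O(n)$, so we bound $\sum(J-h)_+$.

If $V_{uv}>\sqrt{\mathrm{vol}}$, every node containing $u$ with volume at most $\sqrt{\mathrm{vol}}$ excludes $v$. So $u$ is exposed, and $J-h(u,v)$ is at most the number of windows that $u$ misses. By Lemma 4 and $\sum_j2/\rho_j\le1/2$, these edges contribute at most $A/2+O(n)$.

If $V_{uv}\le\sqrt{\mathrm{vol}}$, the two directions together contribute at most $2J\le\frac12\log\mathrm{vol}$. This is at most the contribution of $uv$ to $B$.

Hence $Q\le A/2+B+O(n)$, and (8) gives $\Gamma\le\Psi-A+4B-M+O(n)$. Finally, $5B\le A/2+O(n)$ by Lemma 3. □

### A.3 Code length and depth

**Proof of Theorem 1.** Lemma 5 and Proposition 1 give (5), since $L(T_{\rm flat})-L(T)\le\Gamma(T)$. By (3),
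$$\mathrm{vol}\cdot H^T=2\beta\log\mathrm{vol}+2A-2B+O(n).$$
By Lemma 3 this is at least $2\beta\log n-O(n)$. For the tower tree, (3) and Proposition 1 give $\mathrm{vol}\cdot H^T\le2\beta\log n+O(n)$. Divide by $2m$. □

**Proof of Theorem 2.** By Theorem 1, the trees in question have $\Gamma\ge\Psi-O(n)$. Lemma 5 then gives
$$A+B+M=O(n),\tag{9}$$
which includes (ii).

For (i), vertices in components of volume above $\sqrt{\mathrm{vol}}$ are exposed. By Lemma 4, only $O(n/\rho_j)$ of them miss a window of index at least $j$. The others have depth at least $J-j$.

For (iii), note that a nonempty proper set $X$ in a connected graph induces at most $g(X)$ components, and that $x\log(4n/x)$ increases on $(0,n]$. So (4) gives
$$\min\{\mathrm{vol}(X),\mathrm{vol}-\mathrm{vol}(X)\}\le2K\,g(X)\log\frac{4n}{g(X)}\qquad\text{if }g(X)\le n.\tag{10}$$
In particular, a cut whose two sides have volume $\Omega(n)$ has $\Omega(n)$ edges.

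*Step 1: $\beta=\Omega(n)$.* For constant $\sigma$, the components of $F_0-R(\sigma)$ have volume $O(\sqrt n)$. Some union $X$ of them has volume in $[\mathrm{vol}/3,\mathrm{vol}/2]$. Then $g(X)\ge c_1n$, with $c_1>0$ independent of $\sigma$. By (7), $g(X)\le\beta+Kn/\sqrt\sigma$. Take $\sigma$ large.

*Step 2: only $O(1)$ modules have volume above $\mathrm{vol}/2$.* These modules form a chain $a_1\supset a_2\supset\cdots$. Put $g_i=g_{a_i}$ and $z_i=\mathrm{vol}-V_{a_i}$, so that $z_i$ increases with $i$. We have $\log(V_{p(a_i)}/V_{a_i})\le\log(\mathrm{vol}/V_{a_i})\le2z_i/\mathrm{vol}$. Optimality and (1) give
$$E_{\rm int}(a_i)\ge\frac{\mathrm{vol}}4\cdot\frac{g_i}{z_i}.\tag{11}$$
If $a_{i+1}$ exists, every edge with lca $a_i$ has an end outside it, so $z_{i+1}\ge E_{\rm int}(a_i)$.

Assume the chain has at least three members. For each $i$, either $g_i>n$ and $z_i/g_i\le K$, or (10) applies. So $z_i/g_i=O(\log n)$ always. By (11), $z_2=\Omega(n/\log n)$, and hence $g_2=\Omega(n/\log^2n)$. Applying (10) again gives $z_2/g_2=O(\log\log n)$. By (11), $z_i=\Omega(n/\log\log n)$ for all $i\ge3$.

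Each component of $G-a_i$ is joined to $a_i$ by an edge $f\in F$, and this edge has $V_f>\mathrm{vol}/2$. Since $A=O(n)$, there are $O(n/\log n)$ such components. Now (4) gives
$$z_i\le Kg_i+O(n\log\log n/\log n).$$
For $i\ge3$ the last term is $o(z_i)$, so (11) gives $E_{\rm int}(a_i)=\Omega(n)$. Since $\sum_aE_{\rm int}(a)=m=O(n)$, the chain has bounded length.

*Step 3: for fixed $\delta>0$, only $O_\delta(1)$ modules have volume at least $\delta\,\mathrm{vol}$.* If $\delta\,\mathrm{vol}\le V_a\le\mathrm{vol}/2$, then $g_a=\Omega_\delta(n)$. By (1), $E_{\rm int}(a)\ge g_a/(2\log(1/\delta))=\Omega_\delta(n)$. There are thus $O_\delta(1)$ such modules, and Step 2 covers the larger ones.

*Step 4: concentration.* By (9), Step 1 and Markov's inequality, at least $\beta$ directed edges $u\to v$ outside $F$ have both $\log(\mathrm{vol}/V_{uv})=O(1)$ and $|h(u,v)-\log^*n|=O(1)$. By Step 3 their lcas have depth $O(1)$. Put $y_u=|\mathrm{depth}(u)-\log^*n|$. Then, for some constant integer $k_0$, the set $\{y\le k_0\}$ has volume at least $\beta=\Omega(n)$.

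Since $\mathrm{depth}(u)-\mathrm{depth}(v)=h(u,v)-h(v,u)$,
$$\sum_{t=0}^\infty g(\{y>t\})=\sum_{uv\in G}|y_u-y_v|\le M=O(n).$$
For large $k$, some $t\in[k_0,k]$ therefore has $g(\{y>t\})=O(n/k)$. By (10), one side of this cut has volume $O(n\log k/k)$. Once $k$ exceeds a constant, that side cannot contain $\{y\le k_0\}$, so it contains $\{y>k\}$. For bounded $k$ the claim is trivial. This proves the tail bound.

The tail bound shows that some depth within $O(1)$ of $\log^*n$ is shared by $\Omega(n)$ vertices. It also shows that every depth beyond a large enough constant distance is shared by fewer. This locates the mode. □

### A.4 Growing degree

Write $x_a=V_a/\mathrm{vol}$.

**Lemma 6 (The limiting problem).** *For any set of modules of an encoding tree,*
$$\sum_a\big[x_a^2\log(x_{p(a)}/x_a)-x_a(1-x_a)\big]\le\kappa.$$

*Proof.* Discard the nonpositive terms. The term of $a$ is at most $\varphi(x_a)$. The function $\psi(x)=\varphi(x)/x$ is concave and vanishes at $1/2$ and $1$. So the remaining modules have $x_a>1/2$ and form a chain, with $1=x_0>x_1>\dots>x_k>1/2$. Replacing the parent's value in the $i$-th term by $x_{i-1}$ can only increase it. The case $k\le1$ is immediate, so let $k\ge2$.

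Positivity of the last term gives $x_k\log(2x_{k-1}/x_k)>1$. The left side is at most $2x_{k-1}(\log e)/e$, so $x_{k-1}>0.94$. From $1-x\ge x\ln(1/x)$ we get $\varphi(x)\le(1-\ln2)\log(1/x)\le0.31\log(1/x)$. The sum equals
$$\varphi(x_k)+\sum_{i=1}^{k-1}\Big[\varphi(x_i)-x_{i+1}^2\log\frac1{x_i}\Big]\le\varphi(x_k)+\sum_{i=1}^{k-1}(0.31-x_{i+1}^2)\log\frac1{x_i}.$$

If $x_k\ge0.56$, every term of the last sum is negative, and we are done. Otherwise only the term $i=k-1$ can be positive, and it is at most $0.06\log(1/0.94)<0.006$. Concavity and $\psi'(1/2)=2-\log e<0.56$ give $\varphi(x_k)\le0.56^2\cdot0.06<0.019$. The total is below $0.025<\varphi(0.8)\le\kappa$. □

**Proof of Theorem 3.** The expression (6) has order $n(d+\log n)$, so errors $o(n(d+\log n))$ are harmless.

For each $X$, the counts $m(X)$ and $g(X)$ are binomial with mean at most $nd$. Apply Chernoff's bound with deviation $nd^{2/3}$ and take a union bound over $X$. W.h.p. $\mathrm{vol}=(1+o(1))nd$ and, uniformly in $X$ with $x=\mathrm{vol}(X)/\mathrm{vol}$,
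$$|X|=(x+o(1))n,\quad 2m(X)=(x^2+o(1))nd,\quad g(X)=(x(1-x)+o(1))nd.\tag{12}$$

*Lower bound.* Make a fixed set $S$ of $\lfloor x_*n\rfloor$ vertices a module. By (12), $\Gamma_S=(\kappa+o(1))nd$. This suffices when $d\ge2\log n$.

Let $d<2\log n$. A binomial random graph whose average degree tends to infinity has w.h.p. a path through a $1-o(1)$ fraction of its vertices (Ajtai et al., 1981). Take such paths in $S$ and in its complement. Cut them into segments of $q=\lceil\log n\rceil$ vertices, ignoring remainders, and make each segment a module. The maximum degree is w.h.p. $O(\log n)$, so each segment $a$ has
$$\Gamma_a\ge2(q-1)(\log n-O(\log\log n))-V_a.$$
These terms sum to at least $(2-o(1))n\log n-\mathrm{vol}$. In both cases the modules have total topology cost $o(n)$, and the tree has at most two module levels.

*Upper bound.* Fix $\varepsilon\in(0,1)$, then a large constant $t_0\ge\max(8,1/\varepsilon)$, and put $\delta=2^{-t_0}$. We split $\sum_a\Gamma_a$ into three ranges.

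Modules with $x_a>1-\delta$ form a chain. By telescoping, they contribute at most $\mathrm{vol}\log\frac1{1-\delta}=O(\varepsilon nd)$.

A module with $\delta<x_a\le1-\delta$ has $g_a\ge\delta\,\mathrm{vol}/3$. If $\Gamma_a>0$, then $\log(x_{p(a)}/x_a)\ge\delta/3$. Each root-to-leaf path thus contains at most $3t_0/\delta$ such modules, and at most $1/\delta$ of them are minimal. Their number is bounded, so (12) and Lemma 6 bound their total by $(\kappa+o(1))nd$.

For the modules with $x_a\le\delta$ we need a density bound. W.h.p. every set $X$ of size $s$ with $t:=\log(n/s)\ge t_0/2$ satisfies
$$m(X)\le b:=(1+\varepsilon)s+ds/t^2.\tag{13}$$
Indeed, $m(X)$ has mean $\mu\le ds^2/(2n)$, and $e\mu/b\le et^22^{-t-1}\le2^{-(1-\varepsilon/4)t}$ when $t_0$ is large. The probability that some set of size $s$ fails is at most
$$(en/s)^s(e\mu/b)^b\le2^{s(t+2)-(1+\varepsilon/2)st}\le(s/n)^{\varepsilon s/4}.$$
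These bounds sum to $o(1)$.

It follows that, for every $t\ge t_0$,
$$x_a\le2^{-t}\quad\Longrightarrow\quad m_a\le(1+\varepsilon+4d/t^2)\,s_a.\tag{14}$$
If $s_a\le n2^{-t/2}$, this follows from (13). Otherwise $m_a\le V_a/2\le nd2^{-t}\le ds_a2^{-t/2}\le4ds_a/t^2$.

Let $X$ be the union of the modules with $x_a\le\delta$. Let $N(t)$ count the edges with $V_f\le2^{-t}\mathrm{vol}$. Summing (14) over the maximal modules with $x_a\le2^{-t}$ gives $N(t)\le(1+\varepsilon+4d/t^2)|X|$. By telescoping,
$$\sum_{x_a\le\delta}m_a\log\frac{V_{p(a)}}{V_a}\le t_0N(t_0)+\int_{t_0}^{\log\mathrm{vol}}N(t)\,dt\le|X|\Big((1+\varepsilon)\log\mathrm{vol}+\frac{8d}{t_0}\Big).$$
The maximal modules with $x_a\le\delta$ alone have total cut $\mathrm{vol}(X)-2N(t_0)\ge d|X|-O(\varepsilon nd)$. Since $\log\mathrm{vol}=\log n+o(d)$,
$$\sum_{x_a\le\delta}\Gamma_a\le|X|(2\log n-d)+O(\varepsilon)\,n(d+\log n).$$
Use $|X|\le n$, add the three ranges, and let $\varepsilon\to0$. □

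**Proof of Corollary 1.** Theorems 1 and 3 give $\max\Gamma=(1+o(1))\Lambda$, which proves (ii). For (i) we need a tree with at most two module levels and gain $(1-o(1))\Lambda$. For growing $d$, the preceding proof constructs one. In a sparse ensemble, take as modules the non-singleton components of $F_0-R(\log n)$. By (2) and (7), the gain is at least $2(r-o(n))\log(\mathrm{vol}/\log n)-\mathrm{vol}$. □

### A.5 The examples

**Proof of Lemma 2.** In (a), a large constant weight $\theta_u$ gives (S1). The numbers of edges and of two-edge paths have mean and variance $O(n)$, so Chebyshev's inequality gives (S2). Model (c) is a subgraph of a model in (a) and has $\Omega(n)$ edges w.h.p., so it inherits both conditions.

For (b), use the configuration model. Any $j$ disjoint pairs of half-edges are all matched with probability $\prod_{i=1}^j(2m-2i+1)^{-1}\le(e/m)^j$. Since $m\ge n/2$, a set $P$ of vertex pairs is present with probability at most $\prod_{uv\in P}(9d_ud_v/n)$. When $\sum d_u^2=O(m)$, the configuration is simple with probability bounded away from zero (Janson, 2009, Theorem 1.1). So $\theta_u=3d_u$ works.

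If the degrees are bounded and at least 3, there is a constant $\alpha>0$ such that w.h.p. $g(X)\ge\alpha\,\mathrm{vol}(X)$ whenever $\mathrm{vol}(X)\le\mathrm{vol}/2$ (Benjamini et al., 2014). This implies connectivity and (4).

It remains to prove (4) for (c). Since $de^{1-d}<1$, we can fix small $\lambda,\delta,\eta>0$ with $ed\,e^{-(1-\lambda)(1-\delta)d}\le e^{-2\eta}$. Consider sets $X$ of size $s\le\delta n$ that induce $j$ components of $G(n,d/n)$. Each carries a spanning forest, specified by $j$ roots, $s-j$ other vertices, and a parent for each of the latter. The cut $g(X)$ is independent of the edges inside $X$. Summing over these sets,
$$\mathbb E\sum_X\lambda^{g(X)}\le\binom nj\frac{n^{s-j}}{(s-j)!}\Big(\frac{sd}n\Big)^{s-j}e^{-(1-\lambda)(1-\delta)ds}\le\Big(\frac{en}j\Big)^je^{-2\eta s}.$$
Multiply by $e^{\eta s}(en/j)^{-2j}$ and sum over $s$ and $j$. The total is $O(1/n)$. By Markov's inequality, w.h.p. every such $X$ satisfies
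$$\eta s\le g(X)\ln(1/\lambda)+2j\ln(en/j).$$
For small $\delta$, w.h.p. all these sets also have $m(X)\le2s$, because the union bound is $\sum_{s\le\delta n}(e^3d^2s/16n)^s=o(1)$. Then $\mathrm{vol}(X)\le4s+g(X)$, and (4) follows.

Finally, let $X$ be a subset of the giant with $|X|>\delta n$ and at most half of its volume. By Cauchy–Schwarz, the rest of the giant has $\Omega(n)$ vertices. For every $\varepsilon>0$ there is $\varepsilon'>0$ such that w.h.p. every partition of the giant into two sets of at least $\varepsilon n$ vertices cuts at least $\varepsilon'n$ edges (Luczak and McDiarmid, 2001). So $g(X)=\Omega(n)$, and (4) holds in this case too. □
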